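\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\allowdisplaybreaks

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pb}{\mathbf{P}}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\mathop{\rm sign}\nolimits}
\newcommand*{\abs}[1]{\left|#1\right|}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\adh}{\overline}

\begin{document}

\title{Locating a $0$-type or $\infty$-type Singularity\\
       of a Poisson Intensity:\\
       a Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ independent copies of a Poisson process whose intensity
vanishes or explodes like $\abs{t-\theta}^p$, $0<\abs p<1$, at an unknown
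point~$\theta$. Dachian obtained the limit laws and the convergence of moments
of the Bayesian estimators of $\theta$ and, for $p>0$, of the maximum
likelihood estimator, together with a minimax bound attained by the former. We
give a short self-contained proof of these theorems under the same
assumptions. The observations for all $n$ and the limit model are cut out of a
single planar Poisson process. The square root of the likelihood ratio is then
the image of a deterministic function under a contraction between $L^2$
spaces, and its convergence reduces to dominated convergence. The proof uses
neither characteristic functions, nor weak convergence of processes, nor the
general theorems of Ibragimov and Khasminskii.
\end{abstract}

\section{Introduction}

For an inhomogeneous Poisson process, the accuracy with which a shift $\theta$
of the intensity can be estimated from $n$ independent observations depends on
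the roughest point of that intensity. When the Fisher information is finite,
the maximum likelihood estimator (MLE) and the Bayesian estimators (BE)
converge at the rate $\sqrt n$, and a jump raises the rate to $n$ (see
Kutoyants~\cite{Kut}). A cusp of order $p\in(0,1/2)$ above a positive level
gives the rate $n^{1/(2p+1)}$ (see Dachian~\cite{D03}).

This paper concerns intensities that behave like $\abs{t-\theta}^p$
near~$\theta$, with $0<p<1$ (a $0$-type singularity) or $-1<p<0$ (an
$\infty$-type singularity). Dachian~\cite{D11} showed that the rate is then
$n^{1/(p+1)}$, identified the limit laws, and proved the convergence of moments
and the asymptotic efficiency of the BE. The analogous i.i.d.\ problem goes
back to Ibragimov and Khasminskii~\cite[Chapter~6]{IKh}. For one-sided
singularities, the convergence of the i.i.d.\ experiments was studied by
Janssen and Reiss~\cite{JR} and by Marohn~\cite{Mar}.

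The proof in~\cite{D11}, which is the only one we know of, has two parts. The
first consists of three lemmas on the normalized likelihood ratio. The longest
of them gives the convergence of finite-dimensional distributions, by expanding
a characteristic function separately on three zones of the observation
interval, one of which has a slowly growing width on the local scale. The
second part is an appeal to Theorems~1.9.1, 1.10.1 and~1.10.2 of~\cite{IKh},
and to Ermakov~\cite{Erm} for the uniqueness of the point of maximum of the
limit process. A recent account of this method is given by Amiri and
Dachian~\cite{AD}.

Our aim is to prove the same theorems more simply. We realize each of the
Poisson processes involved, the limit one included, as the points of one planar
Poisson process lying under a graph. The square root of every likelihood ratio
then has the form $\Phi(f)$, where $f$ is a deterministic square integrable
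function, the map $\Phi$ does not depend on $n$, and
\[
\eb\,\Phi(f)\,\Phi(g)=\exp\bigl\{-\tfrac12\|f-g\|^2\bigr\}.
\]
This identity yields the three lemmas together, with mean square convergence in
place of convergence in law. We can therefore subtract the limit process from
the normalized one, and a single elementary inequality controls both this
difference and the tails. The estimators converge in probability, and none of
the four results quoted above is needed.

Let us indicate what is borrowed. For a fixed model, the identity above is the
classical formula for the Hellinger affinity of two Poisson laws (see
Leskel\"a~\cite[Theorem~5.3]{Les} and the references there). In that form it
already underlies the two inequalities of~\cite{D11}; our point is to apply it
also between the $n$-th model and the limit one. The variables $\Phi(f)$ are
the normalized exponential vectors of the Poisson Fock space (see~\cite{LP} for
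this space). Taking the points under a graph is the usual thinning
construction~\cite{LS}, and the idea of making likelihood ratios converge in
mean on a common probability space belongs to Le~Cam's theory~\cite{LC}.
Finally, the use of a grid to bound the tails, the treatment of the denominator
of the BE, and the passage from Bayes risks to the minimax bound are ideas
of~\cite{IKh}. We prove all of these steps in the form we need.

\section{Main results}

Let $p\in(-1,0)\cup(0,1)$ and $a,b>0$. We put $d(z)=a$ for $z<0$, $d(z)=b$ for
$z>0$, and
\[
\lambda(z)=d(z)\abs z^p,\qquad \gamma=p+1,\qquad \eps=\eps_n=n^{-1/\gamma}.
\]
The observation $X^n=(X_1,\ldots,X_n)$ consists of independent Poisson
processes on $[0,T]$ of intensity $s(t-\theta)$, where
$\theta\in\Theta=(\alpha,\beta)\subseteq(0,T)$ is unknown. As in~\cite{D11},
the known function $s=\lambda+\psi$ is strictly positive on
$[-T,T]\setminus\{0\}$, the function $\psi$ is H\"older continuous on $[-T,T]$
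of order $\varkappa>\gamma/2$, and $\psi(0)=0$ if $p>0$. By convention,
$s(0)=\lambda(0)=0$.

Up to a factor free of $\theta$, the likelihood is
\[
L(\theta)=\exp\biggl\{-n\int_0^T s(t-\theta)\,dt\biggr\}\prod_i s(t_i-\theta),
\]
where the $t_i$ are all the events of $X_1,\ldots,X_n$. For a positive
continuous prior density $q$ on $\Theta$, the BE is the posterior mean
\[
\wt\theta_n=\int_\Theta\theta\,L(\theta)\,q(\theta)\,d\theta\Bigm/
\int_\Theta L(\theta)\,q(\theta)\,d\theta .
\]
If $p>0$, then $L$ is continuous on $[\alpha,\beta]$, and the MLE $\wh\theta_n$
is any measurable choice of a point of maximum. (The endpoints are allowed only
to make sure that such a point exists.)

Let $Y$ be a Poisson process on $\RR$ of intensity $\lambda$, and let
$\pi(dz)=Y(dz)-\lambda(z)\,dz$. The limit likelihood ratio is given for
$u\in\RR$ by
\begin{equation}
\label{eqZ}
\begin{split}
\ln Z(u)={}&p\int_\RR\ln\abs{1-\frac uz}\,\pi(dz)+\ln\frac ab\int_0^uY(dz)
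-\frac{a-b}{\gamma}\abs u^{\gamma}\sign(u)\\
&-\int_\RR\Bigl[\abs{1-\frac uz}^p-1-p\ln\abs{1-\frac uz}\Bigr]\lambda(z)\,dz,
\end{split}
\end{equation}
where $\int_0^u=-\int_u^0$ for $u<0$. We take a measurable version of $Z$,
continuous if $p>0$, and put
\[
\zeta=\int_\RR u\,Z(u)\,du\Bigm/\int_\RR Z(u)\,du
\qquad\text{and, for $p>0$,}\qquad
\xi=\mathop{\rm argmax}_{u\in\RR}Z(u).
\]
The proofs will show that these objects are well defined. The following three
theorems are those of~\cite{D11}.

\begin{theorem}
\label{T1}
For every $\theta_0\in\Theta$,
\[
\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \inf_{\adh\theta_n}\
\sup_{\abs{\theta-\theta_0}<\delta}
\eb_\theta\bigl(n^{1/\gamma}(\adh\theta_n-\theta)\bigr)^2\geq\eb\zeta^2,
\]
the infimum being over all estimators.
\end{theorem}

\begin{definition}
An estimator $\adh\theta_n$ is called asymptotically efficient if, for every
$\theta_0\in\Theta$,
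\[
\lim_{\delta\to0}\ \lim_{n\to\infty}\ \sup_{\abs{\theta-\theta_0}<\delta}
\eb_\theta\bigl(n^{1/\gamma}(\adh\theta_n-\theta)\bigr)^2=\eb\zeta^2 .
\]
\end{definition}

\begin{theorem}
\label{T2}
Uniformly in $\theta$ on each compact $\KK\subset\Theta$, the BE is consistent,
$n^{1/\gamma}(\wt\theta_n-\theta)$ converges in law to $\zeta$, and
\[
\eb_\theta\bigl|n^{1/\gamma}(\wt\theta_n-\theta)\bigr|^k\to
\eb\abs\zeta^k<\infty\qquad\text{for all }k>0 .
\]
The BE is asymptotically efficient.
\end{theorem}

\begin{theorem}
\label{T3}
Let $p>0$. Uniformly in $\theta$ on each compact $\KK\subset\Theta$, the MLE is
consistent, $n^{1/\gamma}(\wh\theta_n-\theta)$ converges in law to $\xi$, and
\[
\eb_\theta\bigl|n^{1/\gamma}(\wh\theta_n-\theta)\bigr|^k\to
\eb\abs\xi^k<\infty\qquad\text{for all }k>0 .
\]
\end{theorem}

Uniform convergence on $\KK$ is the same as convergence along every sequence of
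true values $\vartheta_n\in\KK$, so we fix such a sequence. From now on, $C$
and $c$ are positive constants whose values may change. They may depend on the
model, on $q$ and on $\KK$, but not on $n$ or $\vartheta_n$. Put
\[
Z_n(u)=\frac{L(\vartheta_n+\eps u)}{L(\vartheta_n)}\quad\text{for }
u\in U_n=\Bigl[\frac{\alpha-\vartheta_n}{\eps}\,,
\frac{\beta-\vartheta_n}{\eps}\Bigr],
\]
and $Z_n=0$ outside $U_n$. We allow $n=\infty$, with $Z_\infty=Z$ and
$U_\infty=\RR$, and we write $W_n=Z_n^{1/2}$ and $W=Z^{1/2}$. Note that
$W_n(0)=1$. The theorems rest on three lemmas, which are proved in Section~3.

\begin{lemma}
\label{L1}
The observations $X^n$ and the process $Y$ can be defined on one probability
space so that, for all $n\leq\infty$ and $u,v\in U_n$, we have $\eb Z_n(u)=1$
and
\begin{gather}
\eb\abs{W_n(u)-W_n(v)}^2\leq C\abs{u-v}^\gamma,\label{eqA}\\
\eb W_n(u)\leq e^{-c\abs u^\gamma},\label{eqB}
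\end{gather}
and so that, uniformly in $u$ on bounded sets,
\begin{equation}
\label{eqC}
\eb\abs{W_n(u)-W(u)}^2\to0 .
\end{equation}
\end{lemma}

By~\eqref{eqA}, $W$ is continuous in mean square, and so has a measurable
version. If $p>0$, the exponent $\gamma$ exceeds $1$, and Kolmogorov's
criterion gives a continuous version.

\begin{lemma}
\label{L2}
Let $V$ be a measurable process on a compact interval $J$ of length at
most~$1$. Suppose that, for some $A>0$ and $\eta\in(0,1]$,
\[
\eb\abs{V(u)-V(v)}^2\leq A\abs{u-v}^\gamma\quad\text{and}\quad
\eb\abs{V(u)}\leq\eta\qquad\text{for all }u,v\in J .
\]
Then, with $C$ depending only on $A$ and $p$:
\begin{itemize}
\item[{\bf a)}] $\eb\bigl(\int_JV^2\,d\mu\bigr)^{1/2}\leq
C\,\mu(J)^{1/2}\,\eta^{\gamma/4}$ for every finite measure $\mu$ on $J$;
\item[{\bf b)}] $\eb\sup_J\abs V\leq C\,\eta^{p/4}$ if $p>0$ and $V$ is
continuous.
\end{itemize}
\end{lemma}

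\begin{lemma}
\label{L3}
If $p>0$, then almost surely $Z$ attains its supremum at no more than one
point.
\end{lemma}

Let us deduce the theorems. In these proofs $R$ denotes a positive integer.

\bigskip\noindent\textbf{Proof of Theorem~\ref{T3}.}\quad
Apply Lemma~\ref{L2}\,b) to $W_n$ on the intervals $U_n\cap\pm[j,j+1]$, with
$\eta=e^{-cj^\gamma}$, and sum over the integers $j\geq R$. This gives
\begin{equation}
\label{eqSup}
\eb\sup_{\abs u\geq R}W_n(u)\leq Ce^{-cR^\gamma},\qquad n\leq\infty .
\end{equation}
In particular, $W$ almost surely vanishes at infinity, and by Lemma~\ref{L3} it
has exactly one point of maximum $\xi$.

Now apply the same lemma to $W_n-W$. By~\eqref{eqA} and~\eqref{eqC}, we get
$\eb\sup_J\abs{W_n-W}\to0$ for every unit interval $J$, and
with~\eqref{eqSup} this gives $\eb\sup_\RR\abs{W_n-W}\to0$. The variable
$\xi_n=(\wh\theta_n-\vartheta_n)/\eps$ maximizes $W_n$, so
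$\abs{\xi_n-\xi}\geq\delta>0$ implies
\[
2\sup_\RR\abs{W_n-W}\geq W(\xi)-\sup_{\abs{u-\xi}\geq\delta}W(u).
\]
The right-hand side is almost surely positive, hence $\xi_n\to\xi$ in
probability. This gives the limit law and the consistency. Finally, since
$W_n(\xi_n)\geq W_n(0)=1$, Markov's inequality and~\eqref{eqSup} yield
$\pb(\abs{\xi_n}\geq R)\leq Ce^{-cR^\gamma}$. So every power of $\abs{\xi_n}$
is uniformly integrable, and the moments converge. Theorem~\ref{T3} is proved.

\bigskip\noindent\textbf{Proof of Theorem~\ref{T2}.}\quad
Extend $q$ by zero, and put $q_n(u)=q(\vartheta_n+\eps u)/q(\vartheta_n)$ and
$q_\infty=1$. Choose $r>0$ so that the closed $r$-neighborhood of $\KK$ lies
in~$\Theta$. Then $c\leq q_n(u)\leq C$ for $\abs u\leq r/\eps$, and $q_n\to1$
uniformly on bounded sets. Since moreover $\int_\RR q_n\leq C/\eps$, we have
$\int_{-x}^xq_n\leq Cx$ for all $x>0$. For $n\leq\infty$ put
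\[
N_n=\int_\RR u\,Z_nq_n\,du,\qquad D_n=\int_\RR Z_nq_n\,du,\qquad
G_n(R)=\int_{\abs u\geq R}\abs u\,Z_nq_n\,du,
\]
so that $\zeta_n=(\wt\theta_n-\vartheta_n)/\eps=N_n/D_n$ and
$\zeta=N_\infty/D_\infty$.

Lemma~\ref{L2}\,a), applied to $W_n$ on $U_n\cap\pm[j,j+1]$ with
$\mu(du)=\abs u\,q_n(u)\,du$, gives
\begin{equation}
\label{eqG}
\eb\,G_n(R)^{1/2}\leq C\sum_{j\geq R}(j+1)\,e^{-cj^\gamma}
\leq Ce^{-cR^\gamma}.
\end{equation}
Next, let $0<h\leq r$. If $\int_0^hW_n^2\leq h/4$, then
$\int_0^h(W_n-1)^2\geq h/4$ by the triangle inequality. By~\eqref{eqA} and
Markov's inequality, this has probability at most $Ch^\gamma$. As
$D_n\geq c\int_0^hW_n^2$, we obtain
\begin{equation}
\label{eqD}
\pb(D_n\leq x)\leq Cx^\gamma
\end{equation}
for small $x>0$, and hence, enlarging $C$, for all $x>0$. For $n=\infty$, these
two bounds and $\eb Z(u)=1$ show that $\zeta$ is well defined.

Both $\abs{N_n-N_\infty}$ and $\abs{D_n-D_\infty}$ are at most
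\[
R\int_{-R}^R\abs{Z_nq_n-Z}\,du+G_n(R)+G_\infty(R).
\]
For fixed $R$, the first term tends to $0$ in mean by~\eqref{eqC}, because
$\eb\abs{Z_n-Z}\leq2\,(\eb\abs{W_n-W}^2)^{1/2}$ at each point of $U_n$.
By~\eqref{eqG}, the other two tend to $0$ in probability as $R\to\infty$,
uniformly in $n$. Hence $\zeta_n\to\zeta$ in probability, which gives the limit
law and the consistency.

Further, $\abs{\zeta_n}\leq R+G_n(R)/D_n$, so for every $x>0$
\[
\pb(\abs{\zeta_n}>R+1)\leq\pb\bigl(G_n(R)>x\bigr)+\pb(D_n\leq x)
\leq Cx^{-1/2}e^{-cR^\gamma}+Cx^\gamma .
\]
The choice $x=e^{-cR^\gamma}$ shows that every power of $\abs{\zeta_n}$ is
uniformly integrable, and so the moments converge. Efficiency is the case
$k=2$, $\KK=[\theta_0-\delta,\theta_0+\delta]$. Theorem~\ref{T2} is proved.

\bigskip\noindent\textbf{Proof of Theorem~\ref{T1}.}\quad
Let $\Theta'=(\theta_0-\delta,\theta_0+\delta)\subset\Theta$, and let
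$\theta_n^*$ be the BE for the parameter set $\Theta'$ and the uniform prior. A
posterior mean minimizes the average quadratic risk, so
\[
\inf_{\adh\theta_n}\ \sup_{\theta\in\Theta'}
\eb_\theta\bigl(n^{1/\gamma}(\adh\theta_n-\theta)\bigr)^2\geq
\frac1{2\delta}\int_{\Theta'}
\eb_\theta\bigl(n^{1/\gamma}(\theta_n^*-\theta)\bigr)^2\,d\theta .
\]
By Theorem~\ref{T2} for $\Theta'$, the integrand tends to $\eb\zeta^2$ at every
point, and Fatou's lemma completes the proof.

\section{Proofs of the Lemmas}

We begin with Lemma~\ref{L1}, whose proof has three steps.

\bigskip\noindent\textit{Step 1: the identity.}\quad
Let $\Pi$ be a Poisson process of unit intensity on $\RR\times(0,\infty)$, and
let $\|\cdot\|$ be the $L^2$ norm on this half-plane. If $h$ is integrable and
vanishes outside a set $B$ of finite area $\abs B$, then conditioning on the
number of points in $B$ gives
\[
\eb\prod_{x\in\Pi}\bigl(1+h(x)\bigr)
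=\sum_{k\geq0}\frac{e^{-\abs B}}{k!}\Bigl(\int_B(1+h)\Bigr)^k=\exp\int h .
\]
For $f\in L^2$ vanishing outside a set of finite area, put
\[
\Phi(f)=\exp\Bigl\{-\frac12\int\bigl((1+f)^2-1\bigr)\Bigr\}
\prod_{x\in\Pi}\bigl(1+f(x)\bigr).
\]
Taking $h=f+g+fg$, we find $\eb\,\Phi(f)\,\Phi(g)=e^{-\|f-g\|^2/2}$. Since
$\Phi(0)=1$ and $2-2e^{-x/2}\leq x$, it follows that
\begin{equation}
\label{eqPhi}
\eb\,\Phi(f)^2=1,\qquad \eb\,\Phi(f)=e^{-\|f\|^2/2},\qquad
\eb\abs{\Phi(f)-\Phi(g)}^2\leq\|f-g\|^2 .
\end{equation}
By the last inequality, $\Phi$ extends continuously to all of $L^2$,
and~\eqref{eqPhi} remains true.

\bigskip\noindent\textit{Step 2: the coupling.}\quad
In the variable $z=(t-\vartheta_n)/\eps$, the pooled events of $X^n$ form a
Poisson process on $I_n=[-\vartheta_n/\eps,(T-\vartheta_n)/\eps]$ of intensity
\[
s_n(z)=n\eps\,s(\eps z)=\lambda(z)+\eps^{-p}\psi(\eps z).
\]
Let $s_\infty=\lambda$ and $I_\infty=\RR$. For $n\leq\infty$ put
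\[
B_n=\{(z,y):z\in I_n,\ 0<y<s_n(z)\}.
\]
The abscissas of the points of $\Pi\cap B_n$ form a Poisson process of
intensity $s_n$ on $I_n$. We take it as $Y$ if $n=\infty$, and as the rescaled
pooled sample if $n<\infty$. (To recover $X^n$ itself, give the points
independent uniform labels in $\{1,\ldots,n\}$.) For $u\in U_n$ define
\[
f_{n,u}(z,y)=\sqrt{s_n(z-u)/s_n(z)}-1\quad\text{on }B_n,\qquad
f_{n,u}=0\quad\text{elsewhere}.
\]
Then $f_{n,0}=0$ and
\begin{equation}
\label{eqNorm}
\|f_{n,u}-f_{n,v}\|^2=
\int_{I_n}\Bigl(\sqrt{s_n(z-u)}-\sqrt{s_n(z-v)}\Bigr)^2dz .
\end{equation}
For $n=\infty$, the integrand is locally integrable and is $O(\abs z^{p-2})$ at
infinity. So the integral is finite, and by homogeneity it equals
$C\abs{u-v}^\gamma$.

We claim that $W_n(u)=\Phi(f_{n,u})$ almost surely. For $n<\infty$ this is the
definition of $Z_n$. For $n=\infty$, let $R>\abs u$ and consider
\begin{equation}
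\label{eqProd}
\Phi\bigl(f_{\infty,u}\mathbf 1_{\{\abs z\leq R\}}\bigr)^2=
\exp\Bigl\{-\int_{-R}^R\bigl(\lambda(z-u)-\lambda(z)\bigr)dz\Bigr\}
\prod_{z\in Y,\ \abs z\leq R}\frac{\lambda(z-u)}{\lambda(z)} .
\end{equation}
The ratio $d(z-u)/d(z)$ equals $(a/b)^{\sign(u)}$ between $0$ and $u$, and $1$
elsewhere. So the logarithm of~\eqref{eqProd} is
\begin{multline*}
p\int_{-R}^R\ln\abs{1-\frac uz}\,Y(dz)+\ln\frac ab\int_0^uY(dz)\\
-\int_{-R}^R\Bigl[\abs{1-\frac uz}^p-1\Bigr]\lambda(z)\,dz
-(a-b)\int_0^u\abs{z-u}^pdz,
\end{multline*}
which is~\eqref{eqZ} with $\RR$ replaced by $[-R,R]$. The function
$\lambda(z)\ln^2\abs{1-u/z}$ and the last integrand in~\eqref{eqZ} are locally
integrable and are $O(\abs z^{p-2})$ at infinity. Hence, as $R\to\infty$, the
stochastic integral converges in mean square, and~\eqref{eqProd} tends to
$Z(u)$ in probability. The claim follows by taking square roots and using the
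continuity of~$\Phi$.

\bigskip\noindent\textit{Step 3: the deterministic estimates.}\quad
In view of~\eqref{eqPhi}, it remains to show that
\begin{equation}
\label{eqDet}
\|f_{n,u}-f_{n,v}\|^2\leq C\abs{u-v}^\gamma,\qquad
\|f_{n,u}-f_{\infty,u}\|\to0,\qquad
\|f_{n,u}\|^2\geq c\abs u^\gamma .
\end{equation}
The second relation is needed only for fixed $u$, since the first one then
makes it uniform on bounded sets.

The ratio $s/\lambda$ is positive and continuous on $[-T,T]\setminus\{0\}$. It
tends to $1$ at the origin, because $\psi$ is bounded and, if $p>0$,
$\abs{\psi(t)}\leq C\abs t^\varkappa$ with $\varkappa>p$. Since
$s_n(z)/\lambda(z)=s(\eps z)/\lambda(\eps z)$, we get
\begin{equation}
\label{eqComp}
c\leq s_n(z)/\lambda(z)\leq C\quad\text{for }0<\abs z\leq T/\eps,
\qquad\text{and}\qquad s_n\to\lambda\text{ pointwise}.
\end{equation}
Note that $U_n\subset I_n$, that $I_n$ has length $T/\eps$, and that $U_n$
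eventually contains any bounded set.

Let $n<\infty$ and $\Sigma_n=\sqrt{s_n(z-u)}+\sqrt{s_n(z-v)}$. The function
squared in~\eqref{eqNorm} equals $g_n+h_n$, where
\[
g_n=\frac{\lambda(z-u)-\lambda(z-v)}{\Sigma_n},\qquad
h_n=\frac{\psi(\eps z-\eps u)-\psi(\eps z-\eps v)}{\eps^p\,\Sigma_n}.
\]
Put $g=\sqrt{\lambda(z-u)}-\sqrt{\lambda(z-v)}$. By~\eqref{eqComp}, almost
everywhere we have $\abs{g_n}\leq C\abs g$, $g_n\to g$ and
$\Sigma_n^2\geq c\abs{z-u}^p$. The last bound gives
\[
\int_{I_n}h_n^2\,dz\leq C\eps^{-2p}\abs{\eps(u-v)}^{2\varkappa}
\int_{-T/\eps}^{T/\eps}\abs z^{-p}dz
=C\abs{u-v}^\gamma\abs{\eps(u-v)}^{2\varkappa-\gamma}.
\]
As $\int_\RR g^2=C\abs{u-v}^\gamma$, $\abs{\eps(u-v)}\leq T$ and
$2\varkappa>\gamma$, this proves the first relation in~\eqref{eqDet}.

For $v=0$ and fixed $u$, the same bounds and dominated convergence give
$\|f_{n,u}\|\to\|f_{\infty,u}\|$. Also $f_{n,u}\to f_{\infty,u}$ almost
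everywhere, by~\eqref{eqComp}. The second relation follows from Fatou's lemma
applied to $2f_{n,u}^2+2f_{\infty,u}^2-(f_{n,u}-f_{\infty,u})^2\geq0$.

Finally, let $n\leq\infty$, $u\ne0$ and $z=xu$ with $0<x<1$, so that
$z\in I_n$. By~\eqref{eqComp}, the ratio $s_n(z-u)/s_n(z)$ lies between two
constant multiples of $(1/x-1)^p$, which tends to $\infty$ or to $0$ as
$x\to0$. So there is $x_0\in(0,1)$, independent of $n$ and $u$, such that this
ratio is outside $[1/4,4]$ for $x<x_0$. Then $\abs{f_{n,u}}\geq1/2$ on the
corresponding part of $B_n$, and
\[
\|f_{n,u}\|^2\geq\frac14\abs{\int_0^{x_0u}s_n(z)\,dz}\geq c\abs u^\gamma .
\]
This completes the proof of Lemma~\ref{L1}.

\bigskip
We turn to Lemma~\ref{L2}. In case a) we may suppose that $\mu(J)=1$; we let
$\|\cdot\|_*$ be the norm of $L^2(\mu)$ and put $\sigma=\gamma/2$. In case b)
we let $\|\cdot\|_*$ be the supremum norm and put $\sigma=p/2$. Cut $J$ into
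$2^m$ equal cells, and let $V_m$ be the step function that agrees with $V$ at
the left end of each cell. Then
\[
\eb\|V_m\|_*\leq2^m\eta\qquad\text{and}\qquad
\eb\|V-V_m\|_*\leq C\,2^{-m\sigma}.
\]
The first bound holds because $\|V_m\|_*$ is at most the sum of $\abs V$ over
the left ends. In case a), the second follows from
$\eb\|V-V_m\|_*^2\leq A\,2^{-m\gamma}$, given by Fubini's theorem. In case b),
the nonzero values of $V_{l+1}-V_l$ are among $2^l$ increments of $V$ over
distances at most $2^{-l}$, so
\[
\eb\|V_{l+1}-V_l\|_*^2\leq2^lA\,2^{-l\gamma}=A\,2^{-lp}.
\]
Since $V_l\to V$ uniformly, it suffices to sum the square roots over $l\geq m$.

Now choose $m\geq0$ with $2^m\leq\eta^{-1/2}<2^{m+1}$. As $\sigma<1$, we get
$\eb\|V\|_*\leq\eta^{1/2}+C\eta^{\sigma/2}\leq C\eta^{\sigma/2}$, which is the
assertion of Lemma~\ref{L2}.

\bigskip
To prove Lemma~\ref{L3}, we break ties by moving one point of $Y$. (Varying a
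continuously distributed coordinate is a standard device for this purpose;
compare Cox~\cite{Cox}.) If $Z$ has two points of maximum, then for some
rationals $-M<v<w<M$
\begin{equation}
\label{eqTie}
\max_{[-M,v]}Z=\max_{[w,M]}Z>0 .
\end{equation}
So it is enough to show that each such event has probability zero. Let
$\tau<\tau'$ be the first two points of $Y$ to the right of $M$, and let $Y'$
be $Y$ with $\tau$ removed. Given $Y'$, the point $\tau$ has a density,
proportional to $\lambda$ on $(M,\tau')$. Since $Z(u)$ is the limit
of~\eqref{eqProd},
\[
Z(u)=(1-u/\tau)^p\,V(u),\qquad\abs u\leq M,
\]
where the continuous process $V$ is almost surely a function of $Y'$.
Thus~\eqref{eqTie} says that $t=\tau$ satisfies
\[
\max_{u\in[-M,v]}V(u)\Bigl(\frac{t-u}{t-v}\Bigr)^p=
\max_{u\in[w,M]}V(u)\Bigl(\frac{t-u}{t-v}\Bigr)^p>0 .
\]
As a function of $t>M$, the fraction $(t-u)/(t-v)$ is nonincreasing if
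$u\leq v$, and strictly increasing if $u>v$. So the first maximum is
nonincreasing in $t$, while the second is strictly increasing unless it
vanishes identically. Given $Y'$, there is therefore at most one such $t$, and
$\tau$ equals it with probability zero. This proves Lemma~\ref{L3}.

\section{Concluding remarks}

\noindent\textbf{1.}\quad
Lemma~\ref{L1} alone contains the three lemmas of~\cite{D11},
since~\eqref{eqC} implies the convergence of all finite-dimensional
distributions. Its proof therefore replaces the whole of Section~3 of that
paper. The rest of our argument replaces the results quoted there
from~\cite{IKh} and~\cite{Erm}.

\bigskip\noindent\textbf{2.}\quad
The proof gives slightly more than was stated. On the space carrying $\Pi$, the
normalized errors converge in every $L^k$. In particular, for $p>0$ the pair
$(\zeta_n,\xi_n)$ converges in law to $(\zeta,\xi)$, with all mixed moments.
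Note also that the prior density may be unbounded near the endpoints
of~$\Theta$.

\bigskip\noindent\textbf{3.}\quad
Steps~1 and~2 use the form of the intensity only to identify the limit. For
another Poisson model with a Poisson limit, the conclusions of Lemma~\ref{L1}
reduce in the same way to the three deterministic relations~\eqref{eqDet}.

\end{document}
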